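# Convergence of bounded GPALM iterates for definable couplings of discontinuous features: a characterization of the admissible cyclic orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block proximal methods are a standard tool for non-convex and non-smooth minimization, but their convergence theory restricts how the blocks may interact. The Generalized PALM (GPALM) method of Wang et al. allows discontinuous functions of one group of variables, such as the ℓ₀ norm, to carry positive weights that depend on another block. The coupling must still be smooth in that other block.

We treat couplings that may be discontinuous in every block. The objective is a smooth function of locally bounded features of the individual blocks, plus separable lower semicontinuous terms. The objective and the features are assumed definable, for example semi-algebraic. Given the graph of non-smooth interactions, we prove that a cyclic update order makes bounded GPALM iterates converge on all such problems **if and only if the order is consistent** in the sense of Young's theory of over-relaxation. If the blocks are reshuffled at random in every sweep, bounded iterates converge almost surely for every graph.

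In both positive results the iterates have finite length, and the limit is blockwise optimal in an asymptotic sense. For the weighted penalties of Wang et al. the limit is a critical point, even when the weights are only nonnegative and locally Lipschitz and the variables that determine them are constrained.

## 1 Introduction

Many models in data analysis are fitted by updating one block of variables at a time. For non-convex objectives, a basic question is whether the whole sequence of iterates converges. The usual proof combines a sufficient decrease estimate, a bound on a subgradient by the last step, and the Kurdyka–Łojasiewicz (KL) inequality. The subgradient bound requires that updating one block disturbs the optimality conditions of the others only slightly.

This requirement has been met in several ways. Proximal alternating minimization [2], PALM [3] and the block prox-linear method [4] assume that the non-smooth terms are separable and the coupling is smooth. Recent deterministic [5, 6] and randomized [7, 8] analyses also keep a smooth coupling. TITAN [9] admits a non-smooth coupling, but its whole-sequence theorem assumes jointly continuous surrogates, a product formula for the subdifferential, and a Lipschitz-type estimate on partial subgradients. The method of [10] admits a non-separable non-smooth term and uses its joint proximal map.

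Wang et al. [1] met a discontinuous coupling in their gene network model NetREX-CF, and introduced GPALM for

$$\text{(M)}\qquad \min\ H(X,Y)+\sum_i p_i(Z)f_i(Y_i)+Q(Z).$$

Here $H$ is smooth, each $f_i:\mathbb R\to\mathbb R$ is lower semicontinuous (lsc) and bounded above, $p_i>0$ and $Q$ are Lipschitz, and the objective has a Lipschitz gradient in $Z$. Their main result [1, Theorem 1 and Proposition 2] asserts convergence to a critical point. Its argument treats the objective as semi-algebraic, and the iterates and proximal parameters as bounded. It does not reach terms such as $\|Y_i\|_0\|Z_j\|_0$, where an arbitrarily short step in either block can change the other block's subproblem by a fixed amount.

In this work we show that convergence for such couplings is decided by the update order. The relevant condition is Young's consistent ordering [11], which was introduced to compute the spectrum of over-relaxation for linear systems. For definable objectives built smoothly from locally bounded block features, consistency guarantees that bounded iterates converge. Every inconsistent cyclic order fails on some semi-algebraic instance, and random reshuffling succeeds almost surely. To our knowledge, these results are new.

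Several ingredients have earlier sources. The comparison of a block step with a proximal step that is never computed appears in [14, 7]. The KL inequality is applied to an auxiliary function in [15], and a Łojasiewicz inequality is combined with the best single-block improvement in [16]. The contrast between two and three blocks for minimization without proximal terms is due to Powell [12] and Grippo and Sciandrone [13]. Powell's cycling example motivates our counterexample, which must also overcome the proximal terms.

## 2 GPALM with Feature Couplings - Method Overview

Let $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{n_i}$, and write $x[i\leftarrow y]$ for $x$ with block $i$ replaced by $y$. We consider

$$\min_x\ \Psi(x):=\Phi\big(g_1(x_1),\dots,g_m(x_m)\big)+\sum_{i=1}^m r_i(x_i),\tag{1}$$

and put $g(x)=(g_1(x_1),\dots,g_m(x_m))$.

**Assumption 1.**

1. Each feature map $g_i:\mathbb R^{n_i}\to\mathbb R^{d_i}$ is bounded on bounded sets. Without loss of generality, its first $n_i$ components are $x_i$.
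2. $\Phi$ is *smooth*, meaning that it is $C^1$ and its gradient is Lipschitz on bounded sets.
3. Each $r_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is proper and lsc.
4. $\Psi$ and the $g_i$ are definable in one o-minimal structure over the real field.

No continuity or sign condition is placed on the features. For example, the coupling may be any polynomial in the coordinates of the blocks, their ℓ₀ norms, their signs, and the ranks of matrix blocks.

**Algorithm 1 (GPALM).** Start at $x^0\in\operatorname{dom}\Psi$. Sweep $k$ turns $x^k$ into $x^{k+1}$ by visiting each block once. At the current point $x$, the visited block $i$ is replaced by an element of

$$\arg\min_y\Big\{(\Psi-H_i)(x[i\leftarrow y])+\langle\nabla_iH_i(x),y-x_i\rangle+\frac\mu2\|y-x_i\|^2\Big\}.\tag{2}$$

Here $H_i$ is the part chosen for linearization, and $y\mapsto\nabla_iH_i(x[i\leftarrow y])$ is $\ell$-Lipschitz. The numbers $\ell$ and $\mu$ may vary between updates, subject to

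$$\ell+2a\le\mu\le b\qquad\text{for fixed }a,b>0.\tag{3}$$

We consider runs in which these minimizers exist. The algorithm of [1] takes $H_i=0$ for $X$ and $Z$, and $H_i=H$ for the $Y_i$.

**Definition 1.** Blocks $i\ne j$ are *smoothly coupled* if each bounded set has a constant $L$ such that

$$\big|\Psi(x)-\Psi(x[i\leftarrow y])-\Psi(x[j\leftarrow y'])+\Psi(x[i\leftarrow y][j\leftarrow y'])\big|\le L\|y-x_i\|\,\|y'-x_j\|\tag{4}$$

whenever the four points lie in that set and in $\operatorname{dom}\Psi$. A *coupling graph* is a graph on $\{1,\dots,m\}$ in which any two non-adjacent blocks are smoothly coupled.

Two blocks with locally Lipschitz features are always smoothly coupled (Supplementary Material A.2). In particular, the problems treated by PALM have a coupling graph with no edges.

**Definition 2** (Young [11]). The order $1,\dots,m$ is *consistent* with a graph if there are integers $\gamma_i$ with $\gamma_j=\gamma_i+1$ for every edge $\{i,j\}$ with $i<j$.

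Finally, we measure blockwise optimality at $x\in\operatorname{dom}\Psi$ by the nonnegative *gaps*

$$D_i(x)=\sup_{\|y-x_i\|\le1}\big\{\Psi(x)-\Psi(x[i\leftarrow y])-3b\|y-x_i\|^2\big\},\qquad D=\sum_iD_i.\tag{5}$$

## 3 Theoretical Results

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 in one of two ways:*

- *(a) every sweep uses the order $1,\dots,m$, and this order is consistent with a coupling graph;*
- *(b) every sweep uses a uniformly random order, independent of the past.*

*If $(x^k)$ is bounded, then $\Psi(x^k)$ decreases to a finite limit $\Psi_\infty$ and the following hold. In case (b) they hold almost surely on the event of boundedness.*

1. *$\sum_k\|x^{k+1}-x^k\|<\infty$, so $x^k$ converges to a point $x^*$.*
2. *There are points $z^\nu\to x^*$ with $\Psi(z^\nu)\to\Psi_\infty$ and $D(z^\nu)\to0$.*
3. *If $g$ is continuous at $x^*$, then $\Psi_\infty=\Psi(x^*)$, and each $x_i^*$ is a local minimizer of $y\mapsto\Psi(x^*[i\leftarrow y])+3b\|y-x_i^*\|^2$.*
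4. *Suppose $\Psi$ and $g$ are semi-algebraic. Let $\theta\in[1/2,1)$ be the exponent given by Lemma 1 for the lifted function of Section 4.1, at level $\Psi_\infty$ and on a sufficiently large ball. Then $\|x^k-x^*\|=O(\rho^k)$ for some $\rho<1$ if $\theta=1/2$, and $\|x^k-x^*\|=O(k^{-(1-\theta)/(2\theta-1)})$ otherwise.*

Condition (a) always holds for two blocks. In general it cannot be weakened.

**Theorem 2.** *Suppose the order $1,\dots,m$ is not consistent with a graph $G$, and let $\mu>0$. There are an instance of (1) satisfying Assumption 1, with coupling graph $G$, and a starting point with the following properties.*

1. *$\Psi$ is semi-algebraic and lsc, with compact domain. Its only discontinuous features are ℓ₀ norms of single coordinates.*
2. *With this cyclic order, $H_i=0$ and the constant parameter $\mu$, every subproblem (2) of the run has a unique solution.*
3. *The iterates do not converge: a pair of their coordinates accumulates at every point of a circle.*

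**Corollary 1.** *Call a cyclic order admissible for $G$ if all bounded runs in that order converge, for all problems satisfying Assumption 1 with coupling graph $G$. An order is admissible if and only if it is consistent. Some order is admissible if and only if $G$ is bipartite, and every order is admissible if and only if $G$ is a forest.*

Joint criticality cannot be claimed in Theorem 1. For $\Psi=x_1^2+x_2^2-\sqrt{|x_1|}\sqrt{|x_2|}$, the origin is fixed by exact proximal block steps, although $0\notin\partial\Psi(0)$. Criticality does hold for the following extension of (M):

$$\Psi(Y,Z)=H(Y,v(Z))+\sum_iP_i(v(Z))f_i(Y_i)+\sum_jQ_j(Z_j),\qquad v(Z)=(v_j(Z_j))_j.\tag{6}$$

Each $Z_j$ is a block, and the vectors $Y_i$ may be grouped into blocks in any way.

**Theorem 3.** *Let $H$ and the $P_i$ be smooth, the $v_j$ locally Lipschitz, the $f_i$ lsc and bounded on bounded sets, and the $Q_j$ proper and lsc. Assume that $p_i:=P_i\circ v\ge0$ on $\prod_j\operatorname{dom}Q_j$, and that $\Psi$, $v_j$ and $f_i$ are definable in one o-minimal structure. Use a fixed order in which the $Y$-blocks are consecutive. Then every bounded run of Algorithm 1 has finite length, and its limit satisfies*

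$$\Psi(x^k)\to\Psi(x^*),\qquad 0\in\partial\Psi(x^*).$$

*The same holds almost surely under random reshuffling.*

Theorem 3 contains the convergence theorem of [1] for bounded runs satisfying (3), as explained in Supplementary Material C.2. It removes strict positivity of the weights and differentiability in $Z$, and it allows several constrained $Z$-blocks.

## 4 Method Details

The proof replaces the usual subgradient bound by two constructions.

### 4.1 The Lifted Function

Let $\widetilde\Psi$ be the function on feature space whose epigraph is the closure of

$$\{(g(x),t):\Psi(x)\le t\}.$$

It is lsc and definable, and $\widetilde\Psi(g(x))\le\Psi(x)$. It never equals $-\infty$, because $g(x)$ contains $x$ and $\Psi$ is bounded below on bounded sets.

The algorithm does not control the steps of $g(x^k)$, so the standard descent argument cannot be run in feature space. We use $\widetilde\Psi$ only to bound the gap $D(z)$ from below in terms of $\Psi(z)-\Psi_\infty$.

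### 4.2 The Staggered Point

The gap $D_i$ is small just before and just after block $i$ is updated, but an update of a neighbor can make it large. We therefore need a point at which all gaps are small together. For a consistent order, shift $\gamma$ so that $\gamma_i\ge0$ and set

$$h_i=\lfloor\gamma_i/2\rfloor,\qquad z^k=\big(x_1^{k-h_1},\dots,x_m^{k-h_m}\big).\tag{7}$$

This is the familiar wavefront rearrangement of Gauss–Seidel sweeps. The algorithm need not visit $z^k$. However, at $z^k$ each block sees its neighbors exactly as it did in one of its actual updates.

## 5 Conclusions

Under Assumption 1, consistency determines exactly which cyclic orders guarantee convergence of bounded GPALM iterates for a given coupling graph. Random reshuffling gives the guarantee almost surely, with no knowledge of the graph. The counterexample uses a specially chosen starting point, and we make no claim about typical initializations.

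# Supplementary Materials

Throughout, $c$ and $C$ denote positive constants. They may change between lines and depend on the run, but not on the iteration.

## A Preliminary

### A.1 Subdifferentials and the KL inequality

We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials. A *desingularizing function* is a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$ that is $C^1$ with $\varphi'>0$ on $(0,\eta)$. To it we attach the nondecreasing function

$$\omega(s)=\min\{s,\varphi'(s)^{-2}\}.$$

**Lemma 1** ([17, Theorem 11]). *Let $F$ be proper, lsc and definable, let $U$ be bounded, and let $\lambda\in\mathbb R$. There is a desingularizing function such that*

$$\varphi'(F(u)-\lambda)\,\|w\|\ge1$$

*whenever $u\in U$, $0<F(u)-\lambda<\eta$ and $w\in\hat\partial F(u)$. For semi-algebraic $F$, one can take $\varphi(s)=Cs^{1-\theta}$ with $\theta\in[1/2,1)$.*

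The cited theorem supplies a definable $\varphi$, whose derivative is therefore monotone near $0$. If that derivative is nondecreasing, a linear function can replace $\varphi$, so concavity is no restriction. The power form follows from the Puiseux expansion of $\varphi$.

### A.2 Finite differences

Let $\nabla\Phi$ be $L$-Lipschitz on a product of balls containing $u$ and $u'$. Expanding every term to first order at $u$ gives

$$\Big|\Phi(u')-\Phi(u)-\sum_i\big(\Phi(u[i\leftarrow u_i'])-\Phi(u)\big)\Big|\le L\|u'-u\|^2.\tag{8}$$

Integrating $\nabla_i\Phi$ along the segment from $u_i$ to $u_i'$ bounds the mixed difference of $\Phi$ in blocks $i,j$ by $L\|u_i'-u_i\|\|u_j'-u_j\|$. Hence (4) holds when $g_i$ and $g_j$ are locally Lipschitz.

### A.3 Proximal map

**Lemma 2.** *Every update $x\to x^+$ of block $i$ satisfies*

$$\Psi(x^+)+a\|x^+-x\|^2\le\Psi(x[i\leftarrow y])+b\|y-x_i\|^2\qquad\text{for all }y.\tag{9}$$

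*Proof.* Add the constant $H_i(x)$ to the objective in (2). By the descent lemma, the result lies between the two functions $\Psi(x[i\leftarrow y])+\frac{\mu\mp\ell}{2}\|y-x_i\|^2$. Use the lower bound at the minimizer, the upper bound at $y$, and (3). □

## B Convergence Analysis

### B.1 A convergence criterion

**Proposition 1.** *Let $\Psi(x^k)$ decrease to a finite limit $\Psi_\infty$. Put*

$$e_k=\Psi(x^k)-\Psi_\infty,\qquad \Delta_k=e_k-e_{k+1},\qquad W_k=e_{k-q}-e_{k+1},$$

*where $q\ge0$ is a fixed integer. Suppose there are a set $K\subset\{q,q+1,\dots\}$ of positive lower density, points $z^k$ for $k\in K$, and a desingularizing function such that:*

- *(i) Decrease: $a\|x^{k+1}-x^k\|^2\le\Delta_k$ for all $k$.*
- *(ii) Upper gap bound: $D(z^k)+|\Psi(z^k)-\Psi(x^k)|+\|z^k-x^k\|^2\le CW_k$ for $k\in K$.*
- *(iii) Lower gap bound: $D(z^k)\ge c\,\omega\big((\Psi(z^k)-\Psi_\infty)/2\big)$ whenever $0<\Psi(z^k)-\Psi_\infty<\eta$.*

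*Then conclusions 1 and 2 of Theorem 1 hold. If $\varphi(s)=Cs^{1-\theta}$ with $\theta\in[1/2,1)$, the rates in conclusion 4 hold too.*

*Proof.* Since $W_k\to0$, conclusion 2 follows from conclusion 1 and (ii). If some $e_k$ vanishes, the sequence is eventually constant. So assume all $e_k>0$.

Take a large $k\in K$. If $|\Psi(z^k)-\Psi(x^k)|\ge e_k/2$, then $W_k\ge ce_k$ by (ii). Otherwise $\Psi(z^k)-\Psi_\infty\in[e_k/2,3e_k/2]$, and (iii) applies. In both cases

$$W_k\ge c\,\omega(e_k/4).\tag{10}$$

After discarding initial terms, we may assume that (10) holds for all $k\in K$ with $k\ge q$, and that $e_0\le2^{-j_0}<\eta$ for some $j_0\ge1$.

For $j\ge j_0$, the set $I_j=\{k:2^{-j-1}<e_k\le2^{-j}\}$ is a finite interval of integers, possibly empty, and $\sum_{k\in I_j}\Delta_k\le2^{-j}$. Let $N_j=|K\cap I_j|$. The sum of $W_k$ over $I_j$, with its first $q$ elements omitted, is at most $(q+1)2^{-j}$. So (10) gives

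$$N_j\le q+\frac{C2^{-j}}{\omega(2^{-j-3})}\le C\big(1+2^{-j}\varphi'(2^{-j-3})^2\big).\tag{11}$$

Concavity gives $2^{-j-4}\varphi'(2^{-j-3})\le\varphi(2^{-j-3})-\varphi(2^{-j-4})$. Hence the numbers

$$\beta_j:=\sqrt{2^{-j}N_j}\le C\big(2^{-j/2}+2^{-j}\varphi'(2^{-j-3})\big)$$

are summable.

Write $I_{j_0}\cup\dots\cup I_j=\{0,\dots,T_j-1\}$. Positive lower density gives $T_j\le C(1+\sum_{l\le j}N_l)$. By the Cauchy–Schwarz inequality,

$$\sum_{k\in I_j}\sqrt{\Delta_k}\le\sqrt{2^{-j}T_j}\le C\Big(2^{-j/2}+\sum_{l=j_0}^j2^{-(j-l)/2}\beta_l\Big).\tag{12}$$

The right side is summable in $j$. With (i), this proves finite length.

For a power function $\varphi$, (11) becomes $N_j\le C2^{j(2\theta-1)}$. If $\theta=1/2$, then $k\in I_j$ implies $k\le Cj$. Thus $e_k$ decays geometrically, and so do the steps. If $\theta>1/2$, then $k\in I_j$ implies $k<T_j\le C2^{j(2\theta-1)}$. Summing the first inequality of (12) from $j$ onward gives

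$$\|x^k-x^*\|\le C2^{-j(1-\theta)}\le Ck^{-(1-\theta)/(2\theta-1)}.\qquad\square$$

### B.2 Proof of Theorem 1

Fix a bounded product set $\mathcal B$ containing the run, including its intermediate points. We verify the conditions of Proposition 1.

**Condition (i).** Take $y=x_i$ in (9) and sum over a sweep. Since $\Psi$ is bounded below on $\mathcal B$, the limit $\Psi_\infty$ is finite.

**Condition (ii), consistent order.** Take $q=1+\max_ih_i$, $K=\{k\ge q\}$ and $z^k$ as in (7). Fix $k$ and write $W=W_k$.

Call a point *local* if each of its blocks $j$ equals $x_j^l$ for some $l\in[k-q,k+1]$, where $l$ may depend on $j$. Local points belong to $\operatorname{dom}\Psi$, which is a product set. By (i), any two are within distance $C\sqrt W$. In particular, $\|z^k-x^k\|^2\le CW$.

Let local points $s,s'$ agree on all neighbors of $i$. Changing the remaining blocks one at a time and using (4) gives

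$$\big|\Psi(s[i\leftarrow y])-\Psi(s[i\leftarrow y'])-\Psi(s'[i\leftarrow y])+\Psi(s'[i\leftarrow y'])\big|\le C\sqrt W\,\|y-y'\|\tag{13}$$

for all $y,y'\in\operatorname{dom}r_i$ within distance $1$ of the $i$th factor of $\mathcal B$.

Denote by $(l,i)$ the update $x_i^l\to x_i^{l+1}$. It sees $x_j^{l+1}$ for $j<i$ and $x_j^l$ for $j>i$.

*The gap at $z^k$.* Fix $i$ and write $h=h_i$.

- If $\gamma_i=2h$, earlier neighbors have $h_j=h-1$ and later neighbors have $h_j=h$. Put $l=k-h$.
- If $\gamma_i=2h+1$, earlier neighbors have $h_j=h$ and later neighbors have $h_j=h+1$. Put $l=k-h-1$.

Let $s\to s^+$ be the update $(l,i)$. In both cases $k-q\le l\le k$, the point $z^k$ agrees with $s$ on the neighbors of $i$, and $z_i^k\in\{s_i,s_i^+\}$. Moreover,

$$a\|s^+-s\|^2\le\Psi(s)-\Psi(s^+)\le W.$$

Thus (9) gives, for $y\in\operatorname{dom}r_i$,

$$\Psi(s[i\leftarrow z_i^k])-\Psi(s[i\leftarrow y])\le W+b\|y-s_i\|^2\le CW+2b\|y-z_i^k\|^2.$$

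If also $\|y-z_i^k\|\le1$, then (13) gives

$$\begin{aligned}\Psi(z^k)-\Psi(z^k[i\leftarrow y])&\le CW+2b\|y-z_i^k\|^2+C\sqrt W\|y-z_i^k\|\\&\le CW+3b\|y-z_i^k\|^2.\end{aligned}$$

Hence $D_i(z^k)\le CW$.

*The value at $z^k$.* Follow the actual run from $x^{k-q}$ to $x^k$. To each intermediate point $s=(x_j^{l_j})_j$ attach the local point

$$\hat s=\big(x_j^{\max\{l_j,\,k-h_j\}}\big)_j.$$

Initially $\hat s=z^k$, and finally $\hat s=x^k$. An update $(l,i)$ with $l<k-h_i$ leaves $\hat s$ unchanged.

If $l\ge k-h_i$, the update changes block $i$ of both $s$ and $\hat s$ from $x_i^l$ to $x_i^{l+1}$. In that case $s$ and $\hat s$ agree on the neighbors of $i$. Indeed, an earlier neighbor has $k-h_j\le k-h_i+1\le l+1$, and a later neighbor has $k-h_j\le k-h_i\le l$. By (13), the change in $\Psi(\hat s)$ is at most

$$W+C\sqrt W\|x_i^{l+1}-x_i^l\|\le CW$$

in absolute value. There are $mq$ updates, so $|\Psi(z^k)-\Psi(x^k)|\le CW$.

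**Condition (ii), random order.** Take $q=0$ and $z^k=x^k$. Let $i_k$ be the smallest index maximizing $D_i(x^k)$. This choice is measurable, since the $D_i$ are definable and hence Borel. Let $K$ be the set of $k$ for which sweep $k$ starts with $i_k$. For $k\in K$, (9) gives

$$W_k=\Delta_k\ge D_{i_k}(x^k)\ge D(x^k)/m.$$

Conditionally on the past, $k\in K$ has probability $1/m$. These events are therefore independent, and $K$ has density $1/m$ almost surely. The rest of the argument applies separately to each bounded run with this property.

**Condition (iii).** Let $z\in\mathcal B\cap\operatorname{dom}\Psi$ and $\xi=g(z)$. If $\|g(x)-\xi\|\le1$, then $\|x-z\|\le\|g(x)-\xi\|\le1$. The $r_i$ are separable, so (8) and (5) give

$$\Psi(x)\ge\Psi(z)-D(z)-M\|g(x)-\xi\|^2,$$

where $M=3b+L$ does not depend on $z$. Passing to the closure,

$$\widetilde\Psi(u)\ge\Psi(z)-D(z)-M\|u-\xi\|^2\qquad\text{if }\|u-\xi\|<1.\tag{14}$$

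Apply Lemma 1 to $\widetilde\Psi$, with $\lambda=\Psi_\infty$ and a ball $U$ containing the $1$-neighborhood of $g(\mathcal B)$. Shrink $\eta$ so that $\eta\le M$. Suppose $e:=\Psi(z)-\Psi_\infty\in(0,\eta)$. If $D(z)>e/4$, the required bound holds, so assume $D(z)\le e/4$.

Let $\hat u$ minimize $\widetilde\Psi(u)+2M\|u-\xi\|^2$ over $\|u-\xi\|\le1/2$. The minimum is at most $\widetilde\Psi(\xi)\le\Psi(z)$. By (14),

$$M\|\hat u-\xi\|^2\le D(z)<M/4,\qquad \Psi(z)-2D(z)\le\widetilde\Psi(\hat u)\le\Psi(z).$$

So $\hat u$ is interior to the ball, and $4M(\xi-\hat u)\in\hat\partial\widetilde\Psi(\hat u)$. Also $\widetilde\Psi(\hat u)-\Psi_\infty\in[e/2,e]$. Lemma 1 now gives

$$1\le4\varphi'(e/2)\sqrt{MD(z)},$$

and hence $D(z)\ge c\,\omega(e/2)$.

Proposition 1 proves conclusions 1, 2 and 4.

**Conclusion 3.** The numbers $r_i(z_i^\nu)$ are bounded below and have a bounded sum. Pass to a subsequence along which they converge to finite limits $\rho_i\ge r_i(x_i^*)$. Since $D(z^\nu)\to0$ and $g(z^\nu)\to g(x^*)$,

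$$\Phi(g(x^*))+\rho_i\le\Phi(g(x^*[i\leftarrow y]))+r_i(y)+3b\|y-x_i^*\|^2\qquad\text{if }\|y-x_i^*\|<1.$$

Taking $y=x_i^*$ gives $\rho_i=r_i(x_i^*)$, and both assertions follow. □

## C GPALM for Weighted Penalties

### C.1 Proof of Theorem 3

Problem (6) satisfies Assumption 1 with the features $(Y_i,f_i(Y_i))$ and $(Z_j,v_j(Z_j))$, and $\Psi$ is lsc. Two $Y$-blocks interact only through $H$, and the $Z$-blocks have locally Lipschitz features. So the complete bipartite graph between the two groups is a coupling graph.

Put $\gamma=0$ on the $Z$-blocks that precede the $Y$-blocks, $\gamma=1$ on the $Y$-blocks, and $\gamma=2$ on the rest. This shows that the order is consistent. Theorem 1 therefore applies, for this order and for random reshuffling. Write $x^*=(Y^*,Z^*)$ and $z^\nu=(Y^\nu,Z^\nu)$.

**Convergence of values.** Along a subsequence we have finite limits

$$f_i(Y_i^\nu)\to u_i\ge f_i(Y_i^*),\qquad Q_j(Z_j^\nu)\to\rho_j\ge Q_j(Z_j^*).$$

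Put $v^*=v(Z^*)$, $p_i^*=p_i(Z^*)\ge0$, $Q=\sum_jQ_j$ and $R(v)=H(Y^*,v)+\sum_iu_iP_i(v)$. Since $D(z^\nu)\to0$, for $y$ near $Y_i^*$ and $w$ near $Z_j^*$ we obtain

$$H(Y^*,v^*)+p_i^*u_i\le H(Y^*[i\leftarrow y],v^*)+p_i^*f_i(y)+3b\|y-Y_i^*\|^2,$$

$$R(v^*)+\rho_j\le R(v^*[j\leftarrow v_j(w)])+Q_j(w)+3b\|w-Z_j^*\|^2.$$

The choices $y=Y_i^*$ and $w=Z_j^*$ give $p_i^*u_i=p_i^*f_i(Y_i^*)$ and $\rho_j=Q_j(Z_j^*)$. Hence $\Psi_\infty=\Psi(x^*)$.

Expand $H$ in the first inequality. Sum the second over $j$ and apply (8) to $R$. Locally, this yields

$$p_i^*\big(f_i(y)-f_i(Y_i^*)\big)\ge-\langle\nabla_{Y_i}H(Y^*,v^*),y-Y_i^*\rangle-C\|y-Y_i^*\|^2,\tag{15}$$

$$R(v(Z))+Q(Z)\ge R(v^*)+Q(Z^*)-C\|Z-Z^*\|^2.\tag{16}$$

In particular, $\nabla_{Y_i}H(Y^*,v^*)=0$ whenever $p_i^*=0$.

**Criticality.** Define $\hat Y_i^\nu=Y_i^*$ if $p_i^*>0$, and $\hat Y_i^\nu=Y_i^\nu$ otherwise. Let $\hat x^\nu=(\hat Y^\nu,Z^*)$. Then $\Psi(\hat x^\nu)\to\Psi(x^*)$ and

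$$\epsilon_\nu:=\|\hat Y^\nu-Y^*\|+\sum_i|f_i(\hat Y_i^\nu)-u_i|\to0.$$

Fix $\nu$, and let $(Y,Z)\to\hat x^\nu$ through points with $\Psi(Y,Z)\le\Psi(\hat x^\nu)$. Every term of (6) is lsc on $\operatorname{dom}\Psi$, so every term converges to its value at $\hat x^\nu$.

If $p_i^*>0$, it follows that $f_i(Y_i)\to u_i$. If $p_i^*=0$, then $p_i(Z)-p_i^*\ge0$ and $\liminf f_i(Y_i)\ge u_i-\epsilon_\nu$. Since $p_i$ is locally Lipschitz, in both cases

$$(p_i(Z)-p_i^*)(f_i(Y_i)-u_i)\ge-(C\epsilon_\nu+o(1))\|Z-Z^*\|.$$

The mixed difference of $H$ between $(Y^*,v^*)$ and $(Y,v(Z))$ is at most $C\|Y-Y^*\|\|Z-Z^*\|$ in absolute value. Combining these bounds with (16),

$$\Psi(Y,Z)-\Psi(Y,Z^*)\ge-(C\epsilon_\nu+o(1))\|Z-Z^*\|.$$

Next, (15) and the vanishing of $\nabla_{Y_i}H(Y^*,v^*)$ for $p_i^*=0$ give

$$\Psi(Y,Z^*)-\Psi(\hat x^\nu)\ge\big\langle\nabla_YH(\hat Y^\nu,v^*)-\nabla_YH(Y^*,v^*),\,Y-\hat Y^\nu\big\rangle-C\|Y-\hat Y^\nu\|^2.$$

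The gradient difference has norm at most $C\epsilon_\nu$. Therefore $\hat x^\nu$ is a local minimizer of

$$\Psi+(C\epsilon_\nu+1/\nu)\|\cdot-\hat x^\nu\|,$$

with $C$ independent of $\nu$.

The rule $\partial(F_1+F_2)\subset\partial F_1+\partial F_2$ for lsc $F_1$ and locally Lipschitz $F_2$ [18, Exercise 10.10] gives $\operatorname{dist}(0,\partial\Psi(\hat x^\nu))\to0$. Since $\hat x^\nu\to x^*$ and $\Psi(\hat x^\nu)\to\Psi(x^*)$, we conclude that $0\in\partial\Psi(x^*)$. □

### C.2 Problem (M) and NetREX-CF

Problem (M) is the case $Z_1=X$, $Z_2=Z$, $v_1(X)=X$ and $v_2(Z)=(p_i(Z))_i$ of (6). For (M), it suffices that $\Psi$ alone be definable. Indeed, its mixed difference in $(Y_i,Z)$ is

$$(p_i(Z)-p_i(Z'))(f_i(y)-f_i(y')).$$

So $p_i$ and $f_i$ are both definable unless one of them is constant. In that case their product can be moved into a separable term of (1). Theorem 1 then applies, and the rest of C.1 does not use definability.

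NetREX-CF has the form (6) by [1, equation (103)]. The entries of its network matrix are the $Y_i$, with polynomial weights. Its activity matrix and its two norm-constrained feature matrices are three $Z$-blocks. If the weights are nonnegative on the feasible set and $\lambda_A,\lambda_S>0$, the objective is coercive, so all runs are bounded. Theorem 3 thus covers this model, constraints included, when each update uses the latest blocks and satisfies (3).

## D Order Selection

### D.1 Proof of Theorem 2

Multiplying $\Psi$ by $\mu$ reduces the proof to $\mu=1$.

**The cycle.** Give a traversed edge the sign $+1$ if it leads to a later block, and $-1$ otherwise. If the signs summed to zero on every cycle, summing along paths would define a vector $\gamma$ as in Definition 2. So some cycle of length $n\ge3$, suitably oriented, has sum $-\kappa$ with $0<\kappa<n$.

Constrain all blocks outside this cycle to be $0$. Label the blocks on it by $i\in\mathbb Z_n$, keeping their original update order. Let $o_i$ be the sign of the edge from $i$ to $i+1$.

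Let $N_i$ count the updates of block $i$ so far. Put $\sigma_i=-1$ if $i$ is the next of the pair $\{i,i+1\}$ to be updated, and $\sigma_i=1$ otherwise. Then

$$N_i-N_{i+1}=(o_i+\sigma_i)/2.\tag{17}$$

Choose large integers $t_i^0$ with $t_{i+1}^0-t_i^0=no_i+\kappa$. This is possible because these differences sum to zero. The clocks $t_i=t_i^0+2nN_i$ satisfy $t_i-t_{i+1}=n\sigma_i-\kappa$.

Just before block $i$ is updated, $\sigma_i=-1$ and $\sigma_{i-1}=1$. Writing $t=t_i$, we then have

$$t_{i+1}=t+n+\kappa,\qquad t_{i-1}=t+n-\kappa.\tag{18}$$

**The spiral.** For integers $t\ge1$, define $w(t)=(\varepsilon(t),\zeta(t))\in\mathbb R\times\mathbb C$ by

$$\varepsilon(t)=t^{-1/8},\qquad\zeta(1)=1,\qquad\zeta(t+1)=\zeta(t)\frac{t+\mathrm i}{|t+\mathrm i|}.$$

Then $\|w(t+2n)-w(t)\|=O(1/t)$. The angle increments $\arctan(1/t)$ tend to zero and have infinite sum. Hence $\zeta(t)$ accumulates at every point of the unit circle along every arithmetic progression.

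For each integer $|d|\le2n$, there is a continuous semi-algebraic map $S_d$ on $\mathbb R\times\mathbb C$ with $S_d(w(t))=w(t+d)$ for $t\ge4n$. To define it, put $\tau=\min\{\varepsilon^8,1/(4n)\}$. Multiply $\varepsilon$ by $(1+d\tau)^{-1/8}$. Multiply $\zeta$ by the factors

$$\frac{1+l\tau+\mathrm i\tau}{|1+l\tau+\mathrm i\tau|}$$

for $0\le l<d$ if $d\ge0$, and by their inverses for $d\le l<0$ otherwise. The map $T=2S_{n-\kappa}-S_{-n-\kappa}$ then satisfies, for large $t$,

$$T(w(t+n+\kappa))=2w(t+2n)-w(t).\tag{19}$$

**The objective.** Let $(\mathbf e_c)_{c\in\mathbb Z_3}$ be the standard basis of $\mathbb R^3$. Block $i$ is $x_i=(w_i,y_i)$, with $w_i=(\varepsilon_i,\zeta_i)$, constrained to the compact set

$$\mathcal X=\{(\varepsilon,\zeta,\varepsilon^{16}\mathbf e_c):0\le\varepsilon\le1,\ |\zeta|=1,\ c\in\mathbb Z_3\}.$$

When $\varepsilon_i>0$, call the index $c_i$ of the nonzero entry of $y_i$ its *counter*. The function

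$$\chi_i^d=\sum_{c\in\mathbb Z_3}\|y_{i,c+d}\|_0\,\|y_{i+1,c}\|_0$$

equals $1$ if both counters exist and $c_i-c_{i+1}\equiv d\pmod 3$, and equals $0$ otherwise. Put $A_i=\chi_i^{(o_i+1)/2}$ and $B_i=\chi_i^{(o_i+3)/2}$. With $\delta_{\mathcal X}$ the indicator function of $\mathcal X$, define

$$\Psi=\sum_{i\in\mathbb Z_n}\Big[A_i\Big(\varepsilon_i^4+\varepsilon_{i+1}^4+\tfrac12\|w_i-T(w_{i+1})\|^2\Big)+3B_i-\varepsilon_i^4-\tfrac12\|y_i\|^2+\delta_{\mathcal X}(x_i)\Big].$$

The finite part is a polynomial in the features $x_i$, $T(w_i)$ and $\|y_{i,c}\|_0$, so Assumption 1 holds. Products of ℓ₀ norms carry nonnegative continuous weights, so $\Psi$ is lsc. Each term involves one block or two adjacent blocks, so $G$ is a coupling graph.

**The iterates.** We claim that

$$x_i=\big(w(t_i),\ t_i^{-2}\mathbf e_{N_i}\big)\tag{20}$$

holds throughout the run if it holds initially. Assume it holds just before an update of block $i$, and write $t=t_i$ and $y^\circ=y_i$. Up to a constant, the subproblem in $(w,y)\in\mathcal X$, with $w=(\varepsilon,\zeta)$, is to minimize

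$$\begin{aligned}J={}&A_i\Big(\varepsilon^4+\varepsilon_{i+1}^4+\tfrac12\|w-T(w_{i+1})\|^2\Big)+A_{i-1}\Big(\varepsilon_{i-1}^4+\varepsilon^4+\tfrac12\|w_{i-1}-T(w)\|^2\Big)\\&+3(B_i+B_{i-1})-\varepsilon^4-\langle y,y^\circ\rangle+\tfrac12\|w-w(t)\|^2.\end{aligned}$$

By (17) and (18), there are four cases.

1. *The new counter is $N_i+1$.* Then $A_i=1$ and $A_{i-1}=B_i=B_{i-1}=0$, so
$$J=(t+n+\kappa)^{-1/2}+\tfrac12\|w-T(w_{i+1})\|^2+\tfrac12\|w-w(t)\|^2.$$
By (19), the unique minimizer is the feasible point $w=w(t+2n)$. Its value is $(t+n+\kappa)^{-1/2}+O(t^{-2})$.
2. *The new counter is $N_i$.* Then $A_{i-1}=1$, so $J\ge(t+n-\kappa)^{-1/2}-t^{-2}$.
3. *The new counter is $N_i-1$.* Then $B_i=1$ and $\langle y,y^\circ\rangle=0$, so $J\ge2$.
4. *There is no counter.* Then $\varepsilon=0$ and $y=0$, so $J\ge\frac12t^{-1/4}$.

Because $\kappa>0$,

$$(t+n-\kappa)^{-1/2}-(t+n+\kappa)^{-1/2}\sim\kappa t^{-3/2}.$$

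So for all large $t$ the minimizer in case 1 is the unique global minimizer. Choosing the $t_i^0$ large enough proves (20) by induction. Hence $\zeta_i^k=\zeta(t_i^0+2nk)$ accumulates at every point of the unit circle. □

### D.2 Proof of Corollary 1

The first assertion combines Theorems 1 and 2.

The parity of $\gamma$ is a proper two-coloring, so a consistent order exists only if $G$ is bipartite. Conversely, listing one side of a bipartite graph before the other gives a consistent order.

On a forest, summing edge signs along paths defines $\gamma$ for any order. If $G$ has a cycle of length $n\ge3$, list its vertices in the order in which the cycle visits them. The sign sum is then $n-2\ne0$, so that order is inconsistent. □
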